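# Optimal Time/Batch Size Tradeoffs for Learning Single-Index Models from Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnaboldi et al. (2024) showed that one-pass SGD on the correlation loss weakly recovers a single-index target of information exponent $\ell\ge3$ in $\tilde O(d^{\ell-1}/n_b)$ steps of batch size $n_b$. We ask how far this can be improved by an arbitrary algorithm that reads exact mini-batch gradients, with unlimited memory and computation. In the worst case, only logarithmic factors can be gained. For every $\mu_0>0$ we construct a target that is learnable from $O(d)$ raw samples, yet requires $\Omega(d^{\ell-1}/n_b)$ gradients whenever $n_b\ge d^{\mu_0}$. For Hermite targets and $n_b=d^\mu$ with $1\le\mu<\ell-1$, we determine the optimal number of steps up to constants. It is $\min\{d,\,d^{\ell-1}/n_b\}$ for even $\ell$. For odd $\ell$ the minimum has a third term, $(d\,n_b^{\ell-3})^{1/(\ell-1)}$. Larger batches can therefore slow down even the best algorithm: $\mathrm{He}_5$ takes $\Theta(d^{3/4})$ steps at $n_b=d$, and $\Theta(d)$ steps at $n_b=d^3$.

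## 1 Introduction

The time that stochastic gradient descent (SGD) needs to find the hidden direction of a single-index target is governed by the information exponent $\ell$ [2]. Arnaboldi, Dandi, Krzakala, Loureiro, Pesce and Stephan [1] asked how much of this time can be saved by computing each gradient on $n_b$ fresh samples. For $\ell\geq3$, they proved that projected SGD on the square loss succeeds in $\tilde O(\max\{d^{\ell-1}/n_b,\,d^{\ell/2-1}\})$ steps. They also proved that the correlation loss removes the second term.

These are upper bounds for two particular update rules. They leave open whether momentum, preconditioning, or any other use of the same gradients does better. Statistical query bounds do not settle this, because the noise in a mini-batch gradient comes from the data and carries information about the target. We measure how much of that information survives averaging over a batch. The result is a set of time/batch size phase diagrams that hold for all algorithms.

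## 2 Setting, contributions, and related works

**Data model.** The direction $w^\star$ is uniform on $\mathbb S^{d-1}$, and
$$y=h(\langle w^\star,z\rangle)+\sqrt\Delta\,\xi,\qquad z\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1).$$
Expectations of functions of one variable are taken under $\mathcal N(0,1)$. The information exponent is $\ell=\min\{k\ge0:\mathbb E[h\,\mathrm{He}_k]\ne0\}$.

**Training algorithms.** As in the two theorems of [1], the student is a neuron $\sigma(\langle w,z\rangle)$ with $|w|=1$. We write $n=n_b$.

**Definition 1 (First-order method).** At step $t$, the method chooses $w_t\in\mathbb S^{d-1}$ as an arbitrary, possibly randomized, function of its past observations. A fresh batch is drawn, and the method observes the exact negative gradient
$$g_t=\frac1n\sum_{\nu=1}^{n}\big(y^\nu-\varsigma\,\sigma(\langle w_t,z^\nu\rangle)\big)\,\sigma'(\langle w_t,z^\nu\rangle)\,z^\nu .$$
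Here $\varsigma=1$ for the square loss and $\varsigma=0$ for the correlation loss. The method may know $h,\sigma,\Delta$.

**High-dimensional regime.** We take $n=\lceil d^\mu\rceil$ with $0<\mu<\ell-1$ fixed and $d$ large. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on fixed parameters. They never depend on $d$ or on the method.

**Definition 2 (Optimal weak recovery time).** Let $m_t=\langle w_t,w^\star\rangle$. We denote by $T^\star$ the least $T$ for which some first-order method achieves $\mathbb P(\max_{t\le T}|m_t|\ge\eta)\ge2/3$.

Our lower bounds hold for every fixed $\eta\in(0,1)$. Our upper bounds hold for every sufficiently small fixed $\eta$.

Our **main contributions** are as follows.

- We construct targets with $T^\star\asymp d^{\ell-1}/n$ (Theorem 1). The tradeoff of [1] is thus optimal in the worst case, up to logarithms, for every $0<\mu<\ell-1$. The lower bound extends to polynomial networks of any fixed width and depth.
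- We determine $T^\star$ for $\mu\ge1$ on a class of polynomial targets that contains the Hermite models of [1] with $\ell\ge3$ (Theorem 2). The answer depends on parity and is the same for both losses.
- We deduce that $T^\star$ can grow polynomially with the batch size.

**Other related works.** Lower bounds of order $d^{\ell-1}$, up to logarithms, are known for single-sample SGD on the sphere [2]. The closest result is that of Barzilai and Shamir [3], who prove such a bound for unprojected single-sample SGD with its true noise, under a restriction on the step size. Dandi et al. [4] treat one large-batch step, and Tsiolis et al. [5] treat a family of online updates. Each of these works fixes the form of the update.

Statistical query bounds [6] and bounds for noisy gradient descent [7] use adversarial or injected noise. For exact gradients, some restriction on the student is necessary. Abbe et al. [8] show that mini-batch SGD on a purpose-built model can simulate any sample-based learner. Smoothing [9] and batch reuse [10, 11] use fewer than $d^{\ell-1}$ samples, but they lie outside Definition 1. Adaptive query lower bounds for other oracles appear in [12, 13].

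That powers of the label can have a smaller information exponent is central to [10, 11], and it explains why gradient noise is informative. Our proof of Theorem 1 borrows the comparison with random labels from [7], moment matching from [14], and a splitting method for total variation estimates from [15]. Our proof of Theorem 2 adapts the integration by parts behind the van Trees inequality [16] and uses a Stein kernel as in [17].

## 3 Time / Complexity tradeoffs in the worst case

**Assumption 1.** We have $\Delta>0$ and $\ell\ge3$. The activation $\sigma$ is $C^1$ outside a finite set, and $\mathbb E[\sigma'\mathrm{He}_{\ell-1}]\neq0$. The functions $h,\sigma,\sigma'$ grow at most polynomially.

A *polynomial network* is a student $F(Wz;\vartheta)$ with $W\in\mathbb R^{p\times d}$. Here $F(\cdot\,;\vartheta)$ is a polynomial of degree at most $D$ whose coefficients are differentiable in $\vartheta$, and $p,D$ are fixed. For such a student, a first-order method chooses $(W_t,\vartheta_t)$ freely and observes the mini-batch gradient in all parameters. Then $|m_t|$ denotes the length of the projection of $w^\star$ on the row space of $W_t$.

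**Theorem 1 (Worst-case optimality).** *For every $\ell\ge3$, $\Delta>0$ and $\mu_0>0$, there is a bounded target $h$ of information exponent $\ell$ with the following properties.*

1. *An empirical average over $O(d)$ raw samples weakly recovers $w^\star$.*
2. *Suppose $\mu\ge\mu_0$ for the correlation loss, or $\mu\ge1+\mu_0$ for the square loss. For every activation satisfying Assumption 1 and every first-order method,*
$$\mathbb P\Big(\max_{t\le T}|m_t|>d^{-1/3}\Big)\le C\sqrt{\frac{Tn}{d^{\ell-1}}}+\frac Cd .\tag{1}$$
*Moreover, $T^\star\asymp d^{\ell-1}/n$.*
3. *Under the same conditions on $\mu$, the bound (1) holds for every polynomial network.*

The target is designed so that many powers $y^2,y^3,\dots$ are uncorrelated with low-degree polynomials of the input. A sum over a large batch retains almost nothing except low moments, so the population gradient is essentially the only usable signal. When $\mu>1$, a single batch contains enough data to find $w^\star$, but $d^{\ell-1-\mu}$ gradients are still required. The proof is in Appendix B.

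**Remark 1.** The matching upper bound is a standard doubling argument (Proposition 1), valid for both losses. The floor $d^{\ell/2-1}$ in [1] is therefore not a limit on the information in square loss gradients. This agrees with the experiments on spherical SGD in Appendix E of [1].

## 4 Exact phase diagrams for symmetric targets

For the targets used in [1], gradient noise is informative. Define
$$\beta_2=\mathbb E[\sigma'^2]\,\mathbb E[h^2\mathrm{He}_2],\qquad \beta_3=\mathbb E[\sigma'^3]\,\mathbb E[h^3\mathrm{He}_1].$$

**Assumption 2.** The target $h$ is a polynomial with $\mathbb E[h^2\mathrm{He}_1]=0$ and $\beta_2\ne0$.

The condition $\mathbb E[h^2\mathrm{He}_1]=0$ holds whenever $h$ is even or odd. We use $\beta_2\ne0$ only for the upper bound $T^\star=O(d)$.

**Theorem 2 (Optimal time).** *Under Assumptions 1 and 2, for either loss and $1\le\mu<\ell-1$,*
$$T^\star\asymp\begin{cases}\min\big\{d,\ d^{\ell-1}/n\big\}&\text{if }\beta_3=0,\\[2pt] \min\big\{d,\ d^{\ell-1}/n,\ (d\,n^{\ell-3})^{1/(\ell-1)}\big\}&\text{if }\beta_3\neq0.\end{cases}$$
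*The upper bounds are attained by polynomial-time methods.*

The upper bounds are proved in Appendix A and the lower bound in Appendix C.

### 4.1 Illustration of Theorem 2

Take $\sigma=h=\mathrm{He}_\ell$. Then $\mathbb E[h^2\mathrm{He}_2]=2\ell\cdot\ell!$, so Assumption 2 holds. For even $\ell$, symmetry gives $\beta_3=0$. For odd $\ell$,
$$\beta_3=3\ell^4\,\mathbb E[\mathrm{He}_{\ell-1}^3]\,\mathbb E[\mathrm{He}_\ell^2\mathrm{He}_{\ell-1}]>0,$$
since both expectations count nonempty sets of Wick pairings.

| Target | Correlation loss SGD [1] | Best first-order method |
|---|---|---|
| Target of Theorem 1 | $\ell-1-\mu$ | $\ell-1-\mu$ |
| $\mathrm{He}_3$ | $2-\mu$ | $\frac12$ on $[1,\frac32]$; $2-\mu$ on $[\frac32,2)$ |
| $\mathrm{He}_4$ | $3-\mu$ | $1$ on $[1,2]$; $3-\mu$ on $[2,3)$ |
| $\mathrm{He}_5$ | $4-\mu$ | $\frac{1+2\mu}4$ on $[1,\frac32]$; $1$ on $[\frac32,3]$; $4-\mu$ on $[3,4)$ |

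*Table 1: The time exponent $\theta=\log_dT$ as a function of the batch exponent $\mu$.*

Each term in Theorem 2 corresponds to a statistic of the gradient.

**Mean regime.** The term $d^{\ell-1}/n$ comes from following the population gradient. Among $\mu\ge1$, the exponent of [1] is optimal exactly when $\mu\ge3/2$ for $\mathrm{He}_3$. For $\mathrm{He}_\ell$ with $\ell\ge4$, it is optimal exactly when $\mu\ge\ell-2$.

**Covariance regime.** The gradient covariance has a spike along $w^\star$ whose relative size does not depend on $n$. Finding it takes order $d$ gradients, so the batch size is irrelevant in this regime.

**Norm regime.** If $\beta_3\ne0$, the length of the gradient has correlation of order $\sqrt{d/n}$ with its component along $w^\star$. Weighting $J$ gradients by their centered squared lengths gives an overlap of order $\sqrt{J/n}$, which serves as a warm start. Larger batches weaken this correlation. For odd $\ell\ge5$, that loss outweighs the gain from a more accurate mean.

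### 4.2 The idea of the lower bound

Counting bits does not give Theorem 2. Through its covariance, each gradient reveals a constant amount of information about $w^\star$. This alone would permit an overlap of order $\sqrt{t/d}$ after $t$ steps. We must show that this particular information cannot be converted into overlap while $t\ll d$.

We write the score of the observations as a linear function of $w^\star$, with an observable matrix, plus a small remainder. We then integrate by parts on the sphere against a vector field that cancels the linear part.

## 5 Conclusions

In the worst case, no processing of the gradients improves the tradeoff $Tn_b\approx d^{\ell-1}$ of [1]. For Hermite targets, Theorem 2 gives the exact order of the possible improvement, and the optimal time need not be monotone in the batch size. We have not treated the square loss in Theorem 1 for $\mu\le1$, several neurons in Theorem 2, or widths that grow with $d$.

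## A Preliminaries and upper bounds

### A.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm, $k\ge2$. We use three standard facts, all with dimension-free constants.

- **(F1)** Suppose vector martingale differences satisfy $\mathbb E[|D_j|^k\mid\text{past}]\le c_j^k$, where the $c_j$ are predictable and $\sum c_j^2\le \bar c^2$. Then $\|\sum D_j\|_k\le C_k\bar c$. This follows from the Rosenthal–Burkholder inequality [18].
- **(F2)** For $d_1\ge d_2$, all singular values of a $d_1\times d_2$ standard Gaussian matrix are within $\sqrt{d_2}+t$ of $\sqrt{d_1}$, with probability at least $1-2e^{-t^2/2}$.
- **(F3)** A polynomial $P$ of degree at most two in standard Gaussians satisfies $\|\nabla P\|_k\le C_k\|P\|_2$.

**Lemma 1.** *Let $(u,x)\in\mathbb R^p\times\mathbb R$ be standard Gaussian, let $m\in\mathbb R^p$ with $|m|\le1/2$, and set $\rho=\sqrt{1-|m|^2}$. Suppose the Hermite coefficients of $f\in L^2$ vanish below degree $k_0$. Then, for $F\in L^2$ and $j\ge0$,*
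$$\mathbb E\big[f(\langle m,u\rangle+\rho x)\,x^jF(u)\big]=O\big(|m|^{(k_0-j)_+}\big).$$

*Proof.* Write $\langle m,u\rangle=|m|\bar u$ with $\bar u$ standard Gaussian. The addition formula for Hermite polynomials gives, for $k\ge i$,
$$\mathbb E[\mathrm{He}_k(|m|\bar u+\rho x)\mathrm{He}_i(x)\mid u]=\tfrac{k!}{(k-i)!}\,\rho^i|m|^{k-i}\mathrm{He}_{k-i}(\bar u).\tag{2}$$
The left side vanishes for $k<i$. By orthogonality,
$$\big\|\mathbb E[f(|m|\bar u+\rho x)\mathrm{He}_i(x)\mid u]\big\|_2^2\le\|f\|_2^2\sup_{k\ge k_0\vee i}k^i|m|^{2(k-i)}\le C|m|^{2(k_0-i)_+}.$$
Expand $x^j$ in the $\mathrm{He}_i(x)$ with $i\le j$, and apply Cauchy–Schwarz. ∎

### A.2 The law of a mini-batch gradient

Fix $w^\star$ and a query $w$ with overlap $|m|\le1/2$. Write $w^\star=mw+\rho e$ with $e\perp w$ a unit vector. For each sample, set $u=\langle w,z\rangle$, $x=\langle e,z\rangle$ and
$$a=\sigma'(u)\big(h(mu+\rho x)+\sqrt\Delta\,\xi-\varsigma\sigma(u)\big).$$
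The remaining coordinates of $z$ are independent of $(u,x,\xi)$. Hence
$$\sqrt n\,g=Bw+G,\qquad G=Xe+Y,\qquad Y=\sqrt V\,\zeta,\tag{3}$$
where
$$X=\frac1{\sqrt n}\sum_\nu a^\nu x^\nu,\qquad B=\frac1{\sqrt n}\sum_\nu a^\nu u^\nu,\qquad V=\frac1n\sum_\nu(a^\nu)^2 .$$
The vector $\zeta$ is standard Gaussian on $\{w,e\}^\perp$ and independent of all $(u^\nu,x^\nu,\xi^\nu)$. The method can compute $G$, which is the part of $\sqrt n\,g$ orthogonal to $w$. By (2), Lemma 1 and Assumption 1,
$$\mathbb E[ax]=c_*m^{\ell-1}+O(|m|^\ell),\qquad c_*\neq0.\tag{4}$$

Let $a_0$ be the value of $a$ at $m=0$. Put $V_0=\mathbb E a_0^2>0$ and $\Sigma=\mathbb E[a_0^2x^2]>0$. Under Assumption 2, $\|a-a_0\|_k=O(|m|)$ for every $k$. Expanding the powers of $a_0$, and using $\mathbb E[h\mathrm{He}_1]=\mathbb E[h\mathrm{He}_2]=\mathbb E[h^2\mathrm{He}_1]=0$, gives
$$\Sigma-V_0=\beta_2,\qquad \mathbb E[a_0^2x\mid u]=0,\qquad \mathbb E[a_0^3x]=\beta_3.\tag{5}$$

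### A.3 Three algorithms

**Proposition 1 (Mean).** *Suppose Assumption 1 holds and a method holds a unit vector with $|m|\ge\lambda$, where $\lambda\ge cd^{-1/2}$ is known. With probability at least $0.99$, it can reach overlap $\eta$ within $O(d\lambda^{-2(\ell-2)}/n+\log d)$ further steps. In particular, $T^\star=O(d^{\ell-1}/n)$.*

*Proof.* Take $\eta\le1/2$ so small that (4) gives $|\mathbb E[ax]|\ge|c_*||m|^{\ell-1}/2$ for $|m|\le\eta$. Suppose $\lambda\le|m|<\eta$. Average $\lceil Kd\lambda^{-2(\ell-2)}/n\rceil$ gradients at $w$, where $K$ is a large constant. The average has the form (3) for the pooled batch. Move to $G/|G|$, whose overlap is $\rho X/\sqrt{X^2+|Y|^2}$.

By Chebyshev's inequality, $|X|\ge c\sqrt{Kd}\,\lambda$ and $|Y|^2\le Cd$, except with probability $C/(Kd\lambda^2)+C/d$. For large $K$, the new overlap then has absolute value at least $\min\{2\lambda,1/2\}$. Repeat with $2\lambda,4\lambda,\dots$ for $O(\log d)$ stages. Summing the costs and failure probabilities proves the first claim. For the second, any fixed vector has $|m|\ge cd^{-1/2}$ with probability $0.99$. ∎

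**Proposition 2 (Covariance and norm).** *In the setting of Theorem 2, $T^\star=O(d)$. If $\beta_3\neq0$, then also $T^\star=O((dn^{\ell-3})^{1/(\ell-1)})$.*

*Proof.* Query one fixed $w$ repeatedly. Condition on $w^\star$ with $|m|\le Cd^{-1/2}$, an event of probability $0.99$. By (4), $\mathbb EX=O(\sqrt n\,d^{-(\ell-1)/2})=o(1)$.

*Covariance.* Take $J=Kd$ gradients. Then $J^{-1}\sum X_j^2\to\Sigma$ in probability, and $\|J^{-1}\sum X_jY_j\|_2\le CK^{-1/2}$. The fourth central moment of $V$ is $O(n^{-2})$, so $\max_j|V_j-V_0|\to0$ in probability. With (F2) and (5), we obtain with probability $0.99$
$$\Big\|\frac1J\sum_jG_jG_j^\top-V_0(I-ww^\top)-\beta_2ee^\top\Big\|_{\rm op}\le CK^{-1/2}.$$
The first two terms form a known matrix. For large $K$, its eigenvector of largest absolute eigenvalue has $|m|\ge1/2$.

*Norm.* For $\mu\ge\ell/2$, the claim follows from Proposition 1. Let $\mu<\ell/2$. From two independent gradients, form $Z=d^{-1/2}(|G|^2-|G'|^2)\,G$. By the symmetry of $\zeta$,
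$$\mathbb EZ=d^{-1/2}\big[(d-2)\,\mathrm{Cov}(V,X)+\mathrm{Cov}(X^2,X)\big]\,e.$$
Here $\mathrm{Cov}(V,X)=(\beta_3+o(1))/\sqrt n$ by (5), and $\mathrm{Cov}(X^2,X)=O(|\mathbb EX|+n^{-1/2})=o(d/\sqrt n)$. Therefore $\mathbb EZ=(\beta_3+o(1))\sqrt{d/n}\,e$.

Since $n\ge d$, the difference $|G|^2-|G'|^2$ has $L^4$ norm $O(\sqrt d)$. Thus $\mathbb E\langle Z,e\rangle^2\le C$ and $\mathbb E|Z|^2\le Cd$.

Sum $J=\lceil(dn^{\ell-3})^{1/(\ell-1)}\rceil$ independent copies of $Z$. Note that $J\le n$ and $Jd/n\to\infty$. With probability $0.99$, the component of the sum along $e$ has size at least $cJ\sqrt{d/n}$, and the rest has norm at most $C\sqrt{Jd}$. The normalized sum has $|m|\ge c\sqrt{J/n}$. Proposition 1 finishes in $O(dn^{\ell-3}/J^{\ell-2}+\log d)=O(J)$ steps. ∎

## B Proof of Theorem 1

Fix an integer $K$ with $\mu_0(K-1)/2\ge\ell$, and let $L=K+\ell$.

### B.1 The target

**Lemma 2.** *There are a bounded $h$ with $\mathbb Eh=0$ and a number $\epsilon>0$ such that $y=h(x)+\sqrt\Delta\,\xi$ satisfies, for $1\le r\le 2K+1$ and $1\le k\le L$,*
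$$\mathbb E[y^r\mathrm{He}_k(x)]=\begin{cases}\epsilon&\text{if }(r,k)=(1,\ell)\text{ or }(2K+1,1),\\0&\text{otherwise.}\end{cases}$$

*Proof.* Choose distinct reals $v_0,\dots,v_{2K+1}$ with sum zero. The polynomial $H_r(v)=\mathbb E(v+\sqrt\Delta\xi)^r$ is monic of degree $r$. Hence there are coefficients $\gamma_{ji}$ with $\sum_i\gamma_{ji}H_r(v_i)=\mathbf 1_{r=j}$ for $0\le j,r\le2K+1$.

Choose bounded functions $f_j$ with $\mathbb E[f_j\mathrm{He}_k]=\mathbf 1_{k=j}$ for $0\le j,k\le L$. Polynomials of degree at most $L$ multiplied by $\mathbf 1_{[-1,1]}$ suffice, because the associated Gram matrix is invertible. Set
$$\pi_i(x)=\frac1{2K+2}+\epsilon\big(\gamma_{1,i}f_\ell(x)+\gamma_{2K+1,i}f_1(x)\big).$$
These functions sum to one, and they are nonnegative for small $\epsilon$.

The Dvoretzky–Wald–Wolfowitz theorem [19] states that, for such functions and finitely many finite atomless measures $\omega_k$, there is a measurable partition $(A_i)$ with $\omega_k(A_i)=\int\pi_i\,d\omega_k$ for all $i,k$. Apply it to the positive and negative parts of $\mathrm{He}_k$, $0\le k\le L$, times the Gaussian measure.

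Let $h=\sum_iv_i\mathbf 1_{A_i}$. Then $\mathbb E[y^r\mathrm{He}_k]=\sum_iH_r(v_i)\mathbb E[\pi_i\mathrm{He}_k]$, which takes the required values. ∎

This target has information exponent $\ell$. The average of $y^{2K+1}z$ over $N$ samples estimates $\epsilon w^\star$ with mean squared error $O(d/N)$. This proves part 1.

### B.2 Sums retain only low moments

Let $\mathsf U$ be the uniform law on $[-1,1]^k$, with $k$ fixed. Call a family of laws on $\mathbb R^k$ *regular* if their absolute moments of order $K+1$ are uniformly bounded and they all dominate $c_1\mathsf U$ for a common $c_1>0$.

**Lemma 3.** *Let $P_i,Q_i$, $i\le N$, belong to a regular family. Suppose the moments of $P_i$ and $Q_i$ of order at most $K$ differ by at most $\varepsilon$. If $\varepsilon$ is below a small constant, there is a law $R$ with*
$$\mathrm{TV}(P_1*\dots*P_N,\,R)\le CN^{-(K-1)/2},\qquad \mathrm{KL}(Q_1*\dots*Q_N\,\|\,R)\le CN\varepsilon^2.$$

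*Proof.* Let $\phi_i$ be the polynomial of degree at most $K$ for which $R_i=Q_i+\phi_i\mathsf U$ has the same moments as $P_i$ in orders $0,\dots,K$. It solves a fixed invertible linear system, so $|\phi_i|\le C\varepsilon\le c_1/2$ on the cube. Thus $R_i$ is a probability measure dominating $c_1\mathsf U/2$, and
$$\mathrm{KL}(Q_i\|R_i)\le\chi^2(Q_i\|R_i)\le C\varepsilon^2.$$
Take $R=R_1*\dots*R_N$. Additivity and data processing give the second bound.

For the first bound we may assume $N$ is large. Replace $P_i$ by $R_i$ one index at a time. Each of the other $N-1$ summands can be sampled by first tossing a coin that, with probability $c_1/2$, makes it a fresh draw from $\mathsf U$. Except with probability $e^{-cN}$, at least $N'=\lfloor c_1N/4\rfloor$ coins succeed. Condition on such an outcome of the coins.

The density of a sum of $N'$ draws from $\mathsf U$ has derivatives of order $K+1$ with $L^1$ norm at most $CN^{-(K+1)/2}$. To see this, split the draws into $K+1$ nearly equal groups and put one derivative on each. In each coordinate, the density of a group is unimodal and bounded by $C/\sqrt N$, so its derivative has $L^1$ norm at most $2C/\sqrt N$.

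Consequently, for every Borel set $A$, the function $s\mapsto\mathbb P(s+\text{other summands}\in A)$ has derivatives of order $K+1$ bounded by $CN^{-(K+1)/2}$. Its Taylor polynomial of degree $K$ has the same expectation under $P_i$ and $R_i$. Each replacement therefore costs at most $CN^{-(K+1)/2}+e^{-cN}$. ∎

### B.3 Application to one gradient

For a single neuron, let $S=(ax,au,a^2)$, viewed as a function of $(u,x,y)$. By (3), the gradient is generated from $\sum_\nu S^\nu$ by a Markov kernel that depends only on the query and $w^\star$.

For a polynomial network, choose, as a function of $W$, a matrix $U$ with $p$ orthonormal rows whose span contains the rows of $W$. Set $u=Uz$ and $m=Uw^\star$, which can only increase $|m|$. Write $w^\star=U^\top m+\rho e$ and $x=\langle e,z\rangle$. Let $S$ list the monomials $yu^\alpha$, $yxu^\alpha$, $y^2u^\alpha$ with $|\alpha|\le4D$. For the square loss, also include $xu^\alpha$ and the nonconstant $u^\alpha$.

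Then $\sum_\nu S^\nu$ determines the gradient in $\vartheta$, and the components of the gradient in $W$ along $e$ and the rows of $U$. It also determines the covariance of the remaining components, which are conditionally centered Gaussian. So the gradient is again generated from $\sum_\nu S^\nu$ by a kernel.

Let $P_m$ be the law of $S\in\mathbb R^k$. Let $Q$ be its law when $y$ keeps its marginal but is independent of $z$. Write $\tilde m=|m|+d^{-1/2}$.

**Lemma 4.** *Under the conditions of Theorem 1, for each $|m|\le d^{-1/3}$ there is a law $R_m$ with*
$$\mathrm{TV}(P_m^{*n},R_m)\le Cd^{-\ell},\qquad \mathrm{KL}(Q^{*n}\|R_m)\le Cn\,\tilde m^{2(\ell-1)}.$$

*Proof.* Let $b$ be a large constant for the correlation loss, and let $b=d$ for the square loss. Divide the batch into $N=\lfloor n/b\rfloor\ge cd^{\mu_0}$ blocks with sizes in $[b,2b]$. We apply Lemma 3 to the block sums $b^{-1/2}\sum(S^\nu-\mathbb E_QS)$.

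*Moments.* A product of $j\le K$ coordinates of $S$ is a sum of terms $y^rx^iF(u)$ with $i\le j$ and $r\le2K$. Terms with $r=0$ have the same mean under $P_m$ and $Q$. For the others, apply Lemma 1 to the function $\mathbb E[y^r\mid\langle w^\star,z\rangle]-\mathbb Ey^r$. By Lemma 2, the two means differ by $O(|m|^{(\ell-j)_+})$ if $r=1$, and by $O(|m|^\ell)$ if $r\ge2$.

Thus moments of order $j$ differ by $O(|m|^{(\ell-j)_+})$. For the correlation loss, every coordinate of $S$ is divisible by $y$, so $r\ge j$ and the bound improves to $O(|m|^{\ell-1})$. The same bounds hold for cumulants of order $j$, which are polynomials in moments of order at most $j$.

Passing to a block multiplies a cumulant of order $j$ by at most $2b^{1-j/2}$. For both losses, block cumulants of order at most $K$ therefore differ by at most
$$\varepsilon=C\sqrt b\,\tilde m^{\ell-1}.$$
This tends to zero, since $\ell\ge3$ and $\tilde m\le2d^{-1/3}$. Block cumulants of every fixed order are bounded independently of $b$. Hence block moments are bounded, and those of order at most $K$ differ by $O(\varepsilon)$.

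*Regularity.* Since $h$ is bounded and $\Delta>0$, the density of $(u,x,y)$ is bounded below on each compact set, uniformly over all the laws considered. We claim that, for a fixed $j_0$, the law of $S^1+\dots+S^{j_0}$ dominates a fixed multiple of the uniform law on a fixed cube.

For a neuron, take $j_0=1$. Let $\mathcal I$ be a compact interval on which $\sigma'$ is continuous and nonzero. The density of $(u,x,a)$ is bounded below on $\mathcal I\times[1,2]^2$, and $(u,x,a)\mapsto S$ is a diffeomorphism there.

For a network, no nontrivial linear combination of the coordinates of $S$ is constant. The ranges of its differentials therefore span $\mathbb R^k$. So the sum of $j_0=k$ copies is a submersion at some point, and the claim follows from the implicit function theorem.

Split a block into groups of $j_0$ samples and a remainder, and toss coins as in Lemma 3. The block sum becomes $Z_1+Z_2$, where $Z_1$ is $b^{-1/2}$ times a sum of centered uniform vectors, one for each successful coin. Given the coins, $Z_1$ and $Z_2$ are independent. The second moments of $Z_1$ and of the block sum are bounded, hence so is that of $Z_2$.

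With probability at least $1/2$, there are at least $cb$ successes and $|Z_2|\le C$. By the local limit theorem for sums of uniform variables, the conditional density of $Z_1$ is then bounded below on the ball of radius $C+\sqrt k$, once $b$ is large. So the block laws are regular.

Lemma 3 applies, with $N^{-(K-1)/2}\le Cd^{-\ell}$ and $N\varepsilon^2\le Cn\tilde m^{2(\ell-1)}$. ∎

### B.4 Adaptive queries

We may assume $T\le d^{\ell-1}$. Consider three joint laws $\mathbf P,\mathbf R,\mathbf Q$ of $w^\star$ and the transcript of queries and answers. They answer each query by applying the kernel of B.3 to a draw from $P_{m_t}^{*n}$, $R_{m_t}$ and $Q^{*n}$, respectively. Each stops at the first query with $|m_t|>d^{-1/3}$. The law $\mathbf P$ is the true one, and coupling step by step gives $\mathrm{TV}(\mathbf P,\mathbf R)\le C/d$.

Under $\mathbf Q$, the answers are gradients computed from labels independent of the inputs. Without stopping, that transcript would be independent of $w^\star$. Its queries would satisfy $\mathbb E\tilde m_t^{2(\ell-1)}\le Cd^{-(\ell-1)}$ and $\mathbb P(|m_t|>d^{-1/3})\le Ce^{-cd^{1/3}}$. A union bound and the chain rule give
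$$\mathbf Q(\text{stop by time }T)\le C/d,\qquad \mathrm{KL}(\mathbf Q\|\mathbf R)\le CTn/d^{\ell-1}.$$
Pinsker's inequality yields (1) for both kinds of student. Proposition 1 gives the matching upper bound in part 2. ∎

## C Proof of the lower bound in Theorem 2

Throughout, $d\le n\le d^{\ell-1}$, and we set
$$q=2(\ell-1),\qquad \iota=\frac dn\,\mathbf 1_{\beta_3\ne0},\qquad \kappa=\frac1{V_0}-\frac1\Sigma,\qquad \Pi=I-w^\star w^{\star\top}.$$

### C.1 The score of one gradient

The density of a raw batch is smooth in $w^\star$. The spherical gradient of its logarithm is
$$s^{\rm raw}=\Delta^{-1/2}\sum_\nu\xi^\nu h'(\langle w^\star,z^\nu\rangle)\,\Pi z^\nu .$$
For fixed $w$ and $w^\star$, the *score* of $g$ is $s=\mathbb E[s^{\rm raw}\mid g]$. It has mean zero. Among functions of $g$ with values tangent at $w^\star$, it is characterized by
$$\partial_v\,\mathbb E\varphi(g)=\mathbb E[\varphi(g)\langle s,v\rangle]\tag{6}$$
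for all tangent $v$ and smooth compactly supported $\varphi$. Here $\partial_v$ differentiates in $w^\star$.

**Lemma 5.** *Suppose $|m|\le1/2$ and $nm^q\le d$. Let $\varepsilon(m)=\sqrt\iota+\tilde m+\sqrt n\,\tilde m^{\ell-1}$, where $\tilde m=|m|+d^{-1/2}$. Then*
$$s=\kappa\langle w^\star,G\rangle\,\Pi G+r,\qquad \|r\|_q\le C\sqrt d\,\varepsilon(m),\qquad|\mathbb Er|\le C|m|(1+nm^q).$$

*Proof.* The tangent space is the orthogonal sum of $\{w,e\}^\perp$ and the line through $v_0=\rho w-me$. In these coordinates,
$$s^0:=\kappa\langle w^\star,G\rangle\Pi G=\kappa\rho X\,(Y-mXv_0).\tag{7}$$
Hence $\mathbb Er=\kappa\rho m\,\mathbb E[X^2]\,v_0$, and (4) gives the bound on $|\mathbb Er|$.

We will construct a tangent vector $\tilde s$, depending on the whole batch, that satisfies (6) and $\|\tilde s-s^0\|_q\le C\sqrt d\,\varepsilon$. Then $s=\mathbb E[\tilde s\mid g]$. Since $s^0$ is a function of $g$, Jensen's inequality finishes the proof.

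*Step 1: nondegeneracy.* Fix a compact interval $\mathcal I\not\ni0$ on which $\sigma'$ is continuous and nonzero. Let $\mathcal G$ be the event that $\mathcal J=\{\nu:u^\nu\in\mathcal I\}$ has at least half its expected size. It depends only on the $u^\nu$ and has probability at least $1-e^{-cn}$.

Write $\mathbb E'[\,\cdot\,]=\mathbb E[\mathbf 1_{\mathcal G}\,\cdot\,]$. Write $Z=\mathcal O(\alpha)$ when $\|\mathbf 1_{\mathcal G}Z\|_k\le C_k\alpha$ for every fixed $k$ and large $d$. By Hölder's inequality, such bounds can be multiplied. By (F1), each empirical average below equals its mean plus $\mathcal O(n^{-1/2})$.

Let $\omega^\nu=\sigma'(u^\nu)(x^\nu,u^\nu)\in\mathbb R^2$ and $\Gamma=n^{-1}\sum\omega^\nu\omega^{\nu\top}$. On $\mathcal G$,
$$\det\Gamma\ge cn^{-2}\,|u_{\mathcal J}|^2\,\mathrm{dist}(x_{\mathcal J},\mathbb Ru_{\mathcal J})^2.$$
Given $u$, the right side dominates $c\chi^2_{|\mathcal J|-1}/n$. Given $(u,x)$, the label noise makes $V$ stochastically dominate $c\chi^2_{|\mathcal J|}/n$. Thus $\Gamma^{-1}=\mathcal O(1)$ and $V^{-1}=\mathcal O(1)$.

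*Step 2: an integration by parts formula.* Regard $\varphi$ as a function of $(X,B,Y)$. Let $b\in\mathbb R^2$ and $b'\in\mathbb R$ be functions of the $(u^\nu,x^\nu,\xi^\nu)$, with $b$ a polynomial of degree at most two in $\xi$. Suppose $b=\mathcal O(\alpha)$ and $\sqrt d\,b'=\mathcal O(\alpha)$. We claim that some $H=\mathcal O(\alpha)$ satisfies, for all $\varphi$,
$$\mathbb E'\Big[b\cdot\nabla_{X,B}\varphi+\frac{b'}{2V}\,Y\cdot\nabla_Y\varphi\Big]=\mathbb E'[H\varphi].\tag{8}$$
The expression in brackets is the derivative of $\varphi$ when $(X,B,V)$ has velocity $(b,b')$ and $\zeta$ is fixed.

Move the label noises with velocities $\dot\xi^\nu=(n\Delta)^{-1/2}\langle\omega^\nu,\Gamma^{-1}b\rangle$. Then $(X,B)$ has velocity exactly $b$, and $V$ has velocity
$$b''=2n^{-3/2}\sum_\nu a^\nu\sigma'(u^\nu)\langle\omega^\nu,\Gamma^{-1}b\rangle=\mathcal O(\alpha/\sqrt n).$$
Gaussian integration by parts in $\xi$, and then in $\zeta$, gives (8) with
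$$H=\sum_\nu\big(\xi^\nu\dot\xi^\nu-\partial_{\xi^\nu}\dot\xi^\nu\big)+\frac{b'-b''}{2V}\big(|\zeta|^2-(d-2)\big).$$
We have $\sum\xi^\nu\dot\xi^\nu=\mathcal O(\alpha)$, because $n^{-1/2}\sum\xi^\nu\omega^\nu=\mathcal O(1)$. By Cauchy–Schwarz,
$$\Big|\sum_\nu\partial_{\xi^\nu}\dot\xi^\nu\Big|\le(\operatorname{tr}\Gamma/\Delta)^{1/2}\,\|\Gamma^{-1}\|_{\rm op}\,|\nabla_\xi b|,$$
which is $\mathcal O(\alpha)$ by (F3), applied given $(u,x)$. The last term of $H$ is $\mathcal O(\alpha)$ because $n\ge d$. This proves the claim.

*Step 3: the derivative in $X$.* Since $\mathbb Eh'=0$ and $x\mathrm{He}_{k-1}-\mathrm{He}_{k-1}'=\mathrm{He}_k$, some polynomial $f$ solves $xf-f'=h'$. Let $\psi=a_0+\sigma'(u)f(x)$. Then $x\psi-\partial_x\psi=a_0x$, so
$$\mathbb E[\psi\,\partial_xF]=\mathbb E[a_0xF]\qquad\text{for }F\in\{ax,\ au,\ a^2\}.$$
Move the $x^\nu$ with velocities $n^{-1/2}\psi^\nu$. The resulting velocities $\dot X$, $\dot B$ and $\sqrt n\,\dot V$ are the empirical averages of these three quantities $\psi\,\partial_xF$. By (5),
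$$\dot X=\Sigma+\mathcal O(\tilde m),\qquad\dot B=\mathcal O(\tilde m),\qquad\sqrt n\,\dot V=\beta_3+\mathcal O(\tilde m).$$
Integrate by parts in $x$, and apply (8) with $b=(\dot X-\Sigma,\dot B)$ and $b'=\dot V$. With $X_0=n^{-1/2}\sum a_0^\nu x^\nu$, this gives
$$\mathbb E'[X_0\varphi]=\Sigma\,\mathbb E'[\partial_X\varphi]+\mathbb E'[H\varphi],\qquad H=\mathcal O(\sqrt\iota+\tilde m).$$
By (4) and (F1), $X-X_0=\mathcal O(|m|+\sqrt n|m|^{\ell-1})$. Therefore
$$\mathbb E'[\partial_X\varphi]=\mathbb E'[H_X\varphi],\qquad H_X=X/\Sigma+\mathcal O(\varepsilon).\tag{9}$$

*Step 4: directions orthogonal to $w$ and $e$.* Let $v\perp w,e$ be a unit vector, and put $Y_v=\langle Y,v\rangle$. Rotating $e$ towards $v$ moves $w^\star$ with velocity $\rho v$. In distribution, it rotates $G$ with velocity $Xv-Y_ve$ and leaves $B$ and $\mathcal G$ unchanged. Hence
$$\rho\,\partial_v\mathbb E'\varphi=\mathbb E'\big[X\partial_{Y_v}\varphi-\partial_X(Y_v\varphi)\big]=\mathbb E'\big[\varphi\,Y_v\,(X/V-H_X)\big].$$
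The last equality uses integration by parts in $\zeta$ and (9).

On $\mathcal G$, define the component of $\tilde s$ in $\{w,e\}^\perp$ to be $\rho^{-1}(X/V-H_X)Y$. We have $1/V=1/V_0+\mathcal O(\tilde m)$ and $X=\mathcal O(1+\sqrt n|m|^{\ell-1})$. So this component equals $(\kappa\rho X+\mathcal O(\varepsilon))Y$. It agrees with (7) up to $\mathcal O(\sqrt d\,\varepsilon)$.

*Step 5: the direction $v_0$.* Here $\partial_{v_0}=\rho\,\partial_m$, with $e$ fixed, and
$$\partial_ma=\sigma'(u)\,h'(mu+\rho x)\,(u-mx/\rho).$$
Lemma 1, applied to $h'$, and (F1) give $\partial_m(X,B)=\mathcal O(1+\sqrt n|m|^{\ell-2})$. At $m=0$, the mean of $a\,\partial_ma$ vanishes, because $\mathbb Eh'=0$ and $2\mathbb E[hh']=\mathbb E[h^2\mathrm{He}_1]=0$. Hence $\partial_mV=\mathcal O(\tilde m)$.

Formula (8) now supplies a component $\langle\tilde s,v_0\rangle=\mathcal O(\sqrt d\,\varepsilon)$ on $\mathcal G$. The corresponding component of (7) is $\mathcal O(1+nm^q)$. This is also $\mathcal O(\sqrt d\,\varepsilon)$, since $nm^q\le d$.

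Finally, set $\tilde s=s^{\rm raw}$ outside $\mathcal G$. The definition of $\mathcal G$ does not involve $w^\star$, so (6) holds. The $L^{2q}$ norms of $s^{\rm raw}$ and $s^0$ are polynomial in $d$, so $\mathcal G^c$ contributes $o(1)$ to $\|\tilde s-s^0\|_q$. ∎

### C.2 Localization

Fix a small constant $\delta>0$. Below, $C$ does not depend on $\delta$. Put $\lambda^2=(1+T\iota)/(\delta d)$. If $T$ is at most a sufficiently small constant times the minimum in Theorem 2, then
$$T\le\delta^2d,\qquad \frac1{\delta d}\le\lambda^2\le1,\qquad Tn\lambda^q\le\delta d\lambda^2.\tag{10}$$
Indeed, the last inequality reads $Tn(1+T\iota)^{\ell-2}\le(\delta d)^{\ell-1}$. It holds when $Tn/d^{\ell-1}$ is small and, if $\beta_3\ne0$, $T^{\ell-1}/(dn^{\ell-3})$ is small. We show that under (10) every method fails with probability at least $1/2$.

For $t\le T$, define
$$\bar m_t=\Big(\frac1T\sum_{j\le t}m_j^q\Big)^{1/q},\qquad \chi_t=\min\{1,(2-\bar m_t/\lambda)_+\},\qquad I_t=\mathbf 1_{\bar m_t\le2\lambda}.$$
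For a fixed transcript, $\chi_t$ is $1/\lambda$-Lipschitz in $w^\star$. If $\chi_t>0$, then $I_1=\dots=I_t=1$. The indicator $I_j$ is determined by $w^\star$ and the history before batch $j$.

When $I_j=1$, (10) gives $nm_j^q\le2^q\delta d$ and $|m_j|\le2\delta^{1/q}$, so Lemma 5 applies. By Hölder's inequality and (10),
$$\sum_j I_j\,\varepsilon(m_j)^2\le C\delta d\lambda^2,\qquad \sum_j I_j|m_j|(1+nm_j^q)\le C\delta d\lambda.$$
Centering the remainders $r_j$ and applying (F1) yields
$$\Big\|\sum_{j\le t}I_jr_j\Big\|_q\le C\sqrt\delta\,d\lambda.\tag{11}$$
When $I_j=1$, the conditional mean of $X_j$ has square at most $Cnm_j^q$, and its conditional central moments are bounded. Applying (F1) to the squared deviations, minus their conditional means, gives
$$\sum_{j\le t}I_jX_j^2\le C\delta d+N_t,\qquad\|N_t\|_q\le C\sqrt T\le C\sqrt\delta\,d\lambda.\tag{12}$$

Define the observable matrices and event
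$$M_t=\sum_{j\le t}G_jG_j^\top,\qquad A_t=(d-1)I-\kappa M_t,\qquad\mathcal E_t=\{A_t\succeq c_0d\,I\},$$
where $c_0=\frac12\min\{1,V_0/\Sigma\}$.

**Lemma 6.** *For small $\delta$, with probability $1-o(1)$, the event $\mathcal E_t$ holds for every $t\le T$ with $I_t=1$.*

*Proof.* This is immediate if $\kappa\le0$. Otherwise $\kappa V_0=1-2c_0$, so it suffices to show $\|M_t\|_{\rm op}\le(1+c_0/2)V_0d$.

Complete each $\zeta_j$ to a standard Gaussian vector in $\mathbb R^d$ by adding two fresh coordinates. The completed vectors are independent. With probability $1-o(1)$, the added coordinates have total squared length at most $3\delta^2d$. By (F2), the matrix with columns $I_j\zeta_j$ then has operator norm at most $(1+C\delta)\sqrt d$, again with probability $1-o(1)$.

By fourth moments and a union bound, $V_j\le V_0+C\delta^{1/q}$ whenever $I_j=1$, with probability $1-o(1)$. By (12), $\sum I_jX_j^2\le C\delta d$ with probability $1-o(1)$. On these events, (3) gives
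$$\|M_t\|_{\rm op}^{1/2}\le(V_0+C\delta^{1/q})^{1/2}(1+C\delta)\sqrt d+C\sqrt{\delta d},$$
which is sufficient for small $\delta$. ∎

### C.3 Cancelling the covariance term

Let $\mathcal F_t$ be generated by the first $t$ gradients and the internal randomness of the method. Define
$$\Lambda_t=\sup_{\hat w}\big\|\mathbf 1_{\mathcal E_t}\,\chi_t\,\langle\hat w,w^\star\rangle\big\|_q\le1,$$
where $\hat w$ ranges over $\mathcal F_t$-measurable unit vectors.

**Lemma 7.** *For small $\delta$ and all $0\le t\le T$, we have $\Lambda_t\le C\sqrt\delta\,\lambda$.*

*Proof.* Drop the index $t$. Fix $\hat w$ and let $\hat m=\langle\hat w,w^\star\rangle$. On $\mathcal E$, put $v=A^{-1}\hat w$. This vector is $\mathcal F_t$-measurable, and $|v|\le1/(c_0d)$. For each transcript, consider the bounded Lipschitz tangent field
$$\Phi(w^\star)=\mathbf 1_{\mathcal E}\,\chi^q\,\hat m^{q-1}\,\Pi v.$$
The transcript is a function of the raw data and the internal randomness alone. Holding these fixed, apply the divergence theorem on the sphere to $\Phi$ times the density of the raw data. Integrating over the data gives
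$$\mathbb E\Big[\operatorname{div}\Phi+\Big\langle\Phi,\sum_{j\le t}s_j^{\rm raw}\Big\rangle\Big]=0.$$
Batch $j$ affects the transcript only through $g_j$. Conditioning on $(\mathcal F_t,w^\star)$ therefore replaces $s_j^{\rm raw}$ by $s_j$. Where $\chi>0$, Lemma 5 gives $\sum_js_j=\kappa\Pi Mw^\star+\bar r$, with $\bar r=\sum_{j\le t}I_jr_j$.

Since $\operatorname{div}(\Pi v)=-(d-1)\langle v,w^\star\rangle$, our choice of $v$ gives
$$\operatorname{div}(\Pi v)+\langle\Pi v,\kappa Mw^\star\rangle=-\hat m-\kappa\langle v,w^\star\rangle\langle w^\star,Mw^\star\rangle .$$
It follows that
$$\begin{aligned}\mathbb E[\mathbf 1_{\mathcal E}\chi^q\hat m^q]=\mathbb E\,\mathbf 1_{\mathcal E}\Big[&(q-1)\chi^q\hat m^{q-2}\langle\hat w,\Pi v\rangle+q\chi^{q-1}\hat m^{q-1}\langle\nabla\chi,\Pi v\rangle\\&+\chi^q\hat m^{q-1}\langle v,\bar r\rangle-\kappa\chi^q\hat m^{q-1}\langle v,w^\star\rangle\langle w^\star,Mw^\star\rangle\Big].\end{aligned}$$
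We bound the four terms by Hölder's inequality.

- The first is at most $C\Lambda^{q-2}/d\le C\delta\lambda^2\Lambda^{q-2}$.
- The second is at most $C\Lambda^{q-1}/(d\lambda)\le C\delta\lambda\Lambda^{q-1}$.
- The third is at most $C\sqrt\delta\,\lambda\Lambda^{q-1}$, by (11).
- In the fourth, $\langle w^\star,Mw^\star\rangle\le\sum_{j\le t}X_j^2\le C\delta d+N_t$ where $\chi>0$. The part $C\delta d$ contributes at most $C\delta\Lambda^q$, because $v/|v|$ is admissible in the definition of $\Lambda$. The part $N_t$ contributes at most $C\sqrt\delta\,\lambda\Lambda^{q-1}$, by (12).

Taking the supremum over $\hat w$ gives
$$\Lambda^q\le C\delta\lambda^2\Lambda^{q-2}+C\sqrt\delta\,\lambda\Lambda^{q-1}+C\delta\Lambda^q .$$
For $C\delta\le1/2$, this implies the lemma. ∎

### C.4 End of the proof

Let $\tau=\min\{t:\bar m_t>\lambda\}$. For $t\le\tau$, we have $\chi_{t-1}=I_{t-1}=1$. On the event of Lemma 6, $\tau\le T$ therefore implies
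$$\lambda^q<\frac1T\sum_{t\le T}\mathbf 1_{\mathcal E_{t-1}}\chi_{t-1}^q\,m_t^q .$$
Each $w_t$ is $\mathcal F_{t-1}$-measurable. By Lemma 7 and Markov's inequality,
$$\mathbb P(\tau\le T)\le C\delta^{q/2}+o(1).$$
If $\tau>T$, then (10) gives $m_t^q\le T\lambda^q\le\delta d/n\le\delta$ for every $t\le T$.

Choose $\delta<\eta^q$ so small that $\mathbb P(\tau\le T)\le1/2$. Then no method reaches overlap $\eta$ by time $T$ with probability $2/3$. Together with Propositions 1 and 2, this proves Theorem 2. ∎
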